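\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\SMN}{\mathrm{SMN}}
\newcommand{\GMN}{\mathrm{GMN}}
\newcommand{\AMN}{\mathrm{AMN}}
\newcommand{\STD}{\mathrm{STD}_{min}}
\newcommand{\w}[1]{\texttt{#1}}

\title{A Short Proof of the Hierarchy\\ of Saturating Matching Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simon and Telle arranged several matching parameters from machine teaching
in a proper hierarchy. Their proof of its central inequality,
$\AMN' \le \GMN'$, depends on a generalization of the edge-isoperimetric
theorem for the hypercube. We derive this inequality in a few lines from a
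single shattered set, and we show with five small classes that the hierarchy
is proper. We also obtain the stronger inequality $\AMN \le \GMN'$ and the
asymptotic value of the greedy matching number of the powerset.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A teacher who explains concepts by labeled examples must use different sets
of examples for different concepts. This is a matching problem. Its variants
give rise to a number of cost parameters, and the main result of Simon and
Telle~\cite{ST2025} is a hierarchy of ten inequalities between them
(Theorem~\ref{th:hierarchy} below).

Nine of these inequalities are routine or follow at once from earlier work.
The tenth, $\AMN' \le \GMN'$, is Theorem~4.5 of~\cite{ST2025}. The proof
given there, which is the only one we know of, first replaces the concept
class $C$ by the class of binary representations of $0,\ldots,|C|-1$. This
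step needs the theorem of H{\aa}vardstun, Kratochv\'il, Sunde and
Telle~\cite{HKST2024} that the latter class realizes the fewest samples of
each size. That theorem contains the edge-isoperimetric theorem for the
hypercube, and it is proved through recurrences and an extension of a lemma
of Graham on binary digit sums. After the reduction, Simon and Telle encode
small subsets of the domain by samples of the extremal class.

Our observation is that an encoding of this kind needs only a shattered set.
It can therefore be carried out in $C$ itself, and the extremal theorem drops
out. The whole argument consists of Lemma~\ref{lem:padding} and
Theorem~\ref{th:main}.

\section{Preliminaries} \label{sec:preliminaries}

Throughout, $X$ is a set of $n$ points and $C \subseteq \{0,1\}^X$ is a
non-empty \emph{concept class}. The class of all $2^n$ concepts is the
\emph{powerset} $P_n$. A \emph{sample} is a $0/1$-labeling of a subset of
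$X$, viewed as a set of pairs $(x,b)$. The samples \emph{consistent} with a
concept $c$ are its restrictions $c|_D = \{(x,c(x)) : x \in D\}$ for
$D \subseteq X$. A sample is \emph{$C$-realizable} if it is consistent with
some $c \in C$. We write
\[
N_d(C) = \bigl|\{c|_D : c \in C,\ D \subseteq X,\ |D| = d\}\bigr|
\quad\mbox{and}\quad
\Phi_d(n) = \sum_{i=0}^{d}\binom{n}{i} \enspace .
\]
A family of samples is an \emph{antichain} if no member contains another.

A \emph{$C$-saturating matching} is an injective map $M$ that gives each
$c \in C$ a sample consistent with $c$. Its \emph{cost} is $\max_c |M(c)|$.
It is \emph{greedy} if, for each $c$, every sample that is consistent with
$c$ and has size less than $|M(c)|$ is assigned to another concept. The
parameters compared in~\cite{ST2025} are the following.

\begin{description}
\item[SMN:]
$\SMN(C)$ is the least cost of a $C$-saturating matching~\cite{ST2024}.
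\item[SMN$'$:]
$\SMN'(C)$ is the least $d$ with $N_0(C)+\dots+N_d(C) \ge |C|$.
\item[AMN:]
$\AMN(C)$ is the least cost of a $C$-saturating matching whose image is an
antichain~\cite{MSSZ2022}.
\item[AMN$'$:]
$\AMN'(C)$ is the least $d$ for which there is an antichain of $|C|$ samples,
each $C$-realizable and of size at most $d$.
\item[GMN:]
$\GMN(C)$ is the greatest cost of a greedy $C$-saturating
matching~\cite{FGHHT2024}.
\item[GMN$'$:]
$\GMN'(C)$ is the least $d$ with $\Phi_d(n) \ge |C|$. It is at most $n$.
\item[VCD:]
$C$ \emph{shatters} $A \subseteq X$ if all labelings of $A$ are
$C$-realizable. It then shatters every subset of $A$ too. $\VCD(C)$ is the
greatest size of a shattered set~\cite{VC1971}.
\item[RTD:]
$\RTD(C)$ is the least $r$ for which $C$ can be ordered so that each concept
is consistent with a sample of size at most $r$ that is consistent with no
later concept~\cite{ZLHZ2011,DFSZ2014}.
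\item[STD$_{min}$:]
A \emph{subset teaching sequence} is a sequence $M_0,M_1,\ldots$ of
$C$-saturating matchings with $M_0(c) = c|_X$, $M_{k+1}(c) \subseteq M_k(c)$
and $M_{k+1}(c) \not\subseteq M_k(c')$ whenever $c' \ne c$. Such a sequence
is eventually constant. $\STD(C)$ is the least possible cost of its final
matching~\cite{MSSZ2022}.
\end{description}

The notation $Y \to Z$ means that $Y(C) \le Z(C)$ for all $C$, with strict
inequality for some $C$.

\begin{theorem}[Simon and Telle {\cite[Fig.~1]{ST2025}}] \label{th:hierarchy}
The following ten relations hold:
\begin{gather*}
\SMN' \to \SMN \to \GMN \to \GMN' \to \min\{\VCD,\RTD\} \enspace , \\
\SMN' \to \AMN' \to \AMN \to \STD \to \min\{\VCD,\RTD\} \enspace , \\
\SMN \to \AMN \enspace , \qquad \AMN' \to \GMN' \enspace .
\end{gather*}
\end{theorem}

Section~\ref{sec:first} collects the nine easy inequalities, and
Section~\ref{sec:main} proves the tenth and strengthens it.
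Section~\ref{sec:powerset}, which is independent of the rest, shortens and
sharpens the analysis of greedy matchings on the powerset. Strictness is
shown in Section~\ref{sec:second}.

\section{A First Pass through the Hierarchy} \label{sec:first}

The arguments in this section are essentially those
of~\cite[Section~3]{ST2025}. We include them for completeness.

\begin{enumerate}
\item
$\SMN'(C) \le \SMN(C)$ and $\AMN'(C) \le \AMN(C)$. \\
{\bf Reason:} The image of a $C$-saturating matching consists of $|C|$
realizable samples.
\item
$\SMN(C) \le \GMN(C)$, $\SMN(C) \le \AMN(C)$ and $\SMN'(C) \le \AMN'(C)$. \\
{\bf Reason:} In each case, a matching or family that attains the right-hand
side is admissible in the minimum on the left.
\item
$\AMN(C) \le \STD(C)$. \\
{\bf Reason:} The final matching $M$ of a subset teaching sequence satisfies
$M(c) \not\subseteq M(c')$ for $c \ne c'$.
\item
$\GMN(C) \le \GMN'(C)$. \\
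{\bf Reason:} If $M$ is greedy and $|M(c)| > d$, then the $\Phi_d(n)$ samples
$c|_D$ with $|D| \le d$ are all assigned to other concepts, so
$|C| > \Phi_d(n)$.
\item
$\GMN'(C)$ and $\STD(C)$ are at most $\min\{\VCD(C),\RTD(C)\}$. \\
{\bf Reason:} These results predate~\cite{ST2025} and are quoted there as
well. The bound on $\GMN'$ says that $|C| \le \Phi_d(n)$ for $d = \VCD(C)$,
which is Sauer's lemma~\cite{S1972,Sh1972}, and for $d = \RTD(C)$, which is
proved in~\cite{SSYZ2014}. The bound on $\STD$ is proved in~\cite{MSSZ2022}.
\end{enumerate}

\section{Bounding AMN$'$ and AMN by GMN$'$} \label{sec:main}

We pad each small set with points of a shattered set, and we mark the padding
with the label~$0$. This adapts the encoding that Simon and Telle use for
their extremal class (Claim~2 in the proof of~\cite[Theorem~4.5]{ST2025}).

\begin{lemma} \label{lem:padding}
If $C$ shatters a set $A$ of size $d$, then $N_d(C) \ge \Phi_d(n)$.
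\end{lemma}

\begin{proof}
For each $U \subseteq X$ with $|U| \le d$, choose a set $D$ of size $d$ with
$U \subseteq D \subseteq U \cup A$, and choose $c \in C$ that equals $1$ on
$A \cap U$ and $0$ on $A \setminus U$. The sample $c|_D$ determines $U$:
delete from $D$ the points of $A$ that are labeled $0$. Hence the $\Phi_d(n)$
sets $U$ yield distinct $C$-realizable samples of size $d$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.5]{ST2025}}] \label{th:main}
Every concept class $C$ satisfies $\AMN'(C) \le \GMN'(C)$.
\end{theorem}

\begin{proof}
Let $d = \GMN'(C)$. By Sauer's lemma, $d \le \VCD(C)$, so $C$ shatters a set
of size $d$. Thus $N_d(C) \ge \Phi_d(n) \ge |C|$, and distinct samples of
size $d$ form an antichain.
\end{proof}

All inequalities of Theorem~\ref{th:hierarchy} are now established. The rest
of this section is not needed for that theorem. It shows that, if we use a
proof of Sauer's lemma in place of its statement, we even get a matching. The
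next lemma is not new: the argument is that of Frankl and Pach~\cite{FP1983},
and the statement is closely related to the bound $\AMN \le \VCD$
from~\cite{MSSZ2022}.

\begin{lemma} \label{lem:weights}
If $0 \le d \le n$ and $N_d(C) < |C|$, then $\VCD(C) > d$.
\end{lemma}

\begin{proof}
Given real weights on the concepts in $C$, let $w(S)$ be the total weight of
the concepts consistent with the sample $S$. Requiring $w(S) = 0$ for all $S$
of size $d$ imposes only $N_d(C) < |C|$ non-trivial linear equations, so
there is a solution in which some weight is non-zero. For each point $x$ not
occurring in $S$,
\begin{equation} \label{eq:split}
w(S) = w(S \cup \{(x,0)\}) + w(S \cup \{(x,1)\}) \enspace .
\end{equation}
Hence $w$ vanishes on all samples of size at most $d$. It does not vanish on
all labelings of $X$. Let $A$ be a smallest set that has a labeling of
non-zero weight, so that $|A| > d$. By~(\ref{eq:split}) and the minimality of
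$A$, flipping one label in a labeling of $A$ negates its weight. So every
labeling of $A$ has non-zero weight and is therefore $C$-realizable.
\end{proof}

\begin{theorem} \label{th:stronger}
Every concept class $C$ has a saturating matching all of whose samples have
size exactly $\GMN'(C)$. In particular, $\AMN(C) \le \GMN'(C)$.
\end{theorem}

\begin{proof}
Let $d = \GMN'(C)$. By Hall's theorem~\cite{H1935}, the matching exists if
$N_d(B) \ge |B|$ for every non-empty $B \subseteq C$. If $B$ shatters a set
of size $d$, then Lemma~\ref{lem:padding} gives
$N_d(B) \ge \Phi_d(n) \ge |B|$. Otherwise Lemma~\ref{lem:weights} gives
$N_d(B) \ge |B|$.
\end{proof}

\begin{remark}
For $B = C$, the last two sentences prove Theorem~\ref{th:main} from the two
lemmas alone, without Sauer's lemma or Hall's theorem.
\end{remark}

\section{Evaluation of GMN on the Powerset} \label{sec:powerset}

Let $H(p) = -p\log_2 p-(1-p)\log_2(1-p)$. Theorem~6.2 of~\cite{ST2025} states
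that $\GMN(P_n) \le \lceil (1-p_0)n \rceil$ for large $n$ whenever
$0 < p_0 < p_*$, where $p_* \approx 0.17$ is the root of $H(p) = 1-2p$ in
$(0,1/2)$. The next theorem implies this, since $\alpha < 1/2 < 1-p_0$. The
idea of counting occupied samples level by level is due to Ferri et
al.~\cite{FGHHT2024} (see the introduction of~\cite{HKST2024}). The lower
bound is the usual count of samples, as in~\cite{MSSZ2022,Si2024}.

\begin{theorem} \label{th:powerset}
Let $\alpha \approx 0.227$ be the root of $H(p)+p = 1$ in $(0,1/2)$. Then
$\GMN(P_n) = (\alpha+o(1))\,n$.
\end{theorem}

\begin{proof}
The function $H(p)+p$ increases on $(0,1/2)$. For $0 < p < \alpha$, the
number of samples of size at most $pn$ is at most
$2^{pn}\Phi_{\lfloor pn \rfloor}(n) \le 2^{(p+H(p))n} < 2^n$. So every
$P_n$-saturating matching costs more than $pn$.

Now let $M$ be greedy and put $B_j = \{c : |M(c)| \ge j\}$. Every sample of
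size $j$ that is consistent with a member of $B_{j+1}$ is assigned to some
concept, and that concept lies in $B_j$. A concept is consistent with
$\binom{n}{j}$ samples of size $j$, and such a sample is consistent with
$2^{n-j}$ concepts. Therefore
\[
|B_j| \ge 2^{j-n}\binom{n}{j}\,|B_{j+1}| \qquad (0 \le j < n) \enspace .
\]
Fix $p \in (\alpha,1/2)$, put $\varepsilon = H(p)+p-1 > 0$, and fix an
integer $t > 1/\varepsilon$. Let $m = \lfloor pn \rfloor$. For
$m-t \le j < m$, the factor $2^{j-n}\binom{n}{j}$ equals
$2^{(\varepsilon+o(1))n}$. Hence
$2^n \ge |B_{m-t}| \ge 2^{(t\varepsilon+o(1))n}|B_m|$, where the $o(1)$ term
does not depend on $M$. For large $n$ this forces $B_m = \emptyset$, so $M$
costs less than $pn$.
\end{proof}

\section{A Second Pass through the Hierarchy} \label{sec:second}

It remains to show that each inequality can be strict. In~\cite{ST2025}, this
draws on results about monotonicity, additivity and the asymptotics of the
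powerset. Five small classes suffice. We write concepts as binary words and
samples as words in which \w{*} marks an unlabeled point. The greedy matching
in Example~\ref{ex:square} and the class in Example~\ref{ex:seventeen} are
taken from~\cite{ST2025}, and Example~\ref{ex:padded} is a smaller version of
a class used there.

\begin{example} \label{ex:square}
Consider two matchings for $P_2$:
\begin{center}
\begin{tabular}{c|cccc}
$c$ & \w{00} & \w{01} & \w{10} & \w{11} \\ \hline
$M(c)$ & \w{0*} & \w{*1} & \w{*0} & \w{1*} \\
$M'(c)$ & \w{00} & \w{0*} & \w{*0} & \w{**}
\end{tabular}
\end{center}
The image of $M$ is an antichain, so $\SMN$, $\AMN'$ and $\AMN$ are at
most~$1$. The matching $M'$ is greedy, so $\GMN = \GMN' = 2$. Each sample of
size at most $1$ is consistent with at least two concepts. Hence a subset
teaching sequence never leaves $M_0$, and $\STD = 2$. This gives
$\SMN \to \GMN$, $\AMN' \to \GMN'$ and $\AMN \to \STD$. With
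Theorem~\ref{th:stronger}, it also gives the additional relation
$\AMN \to \GMN'$.
\end{example}

\begin{example}
The class $P_3 \setminus \{\w{111}\}$ has a saturating matching of cost $1$:
\begin{center}
\begin{tabular}{c|ccccccc}
$c$ & \w{000} & \w{100} & \w{010} & \w{001} & \w{011} & \w{101} & \w{110} \\
\hline
$M(c)$ & \w{***} & \w{1**} & \w{*1*} & \w{**1} & \w{0**} & \w{*0*} & \w{**0}
\end{tabular}
\end{center}
These seven samples are the only ones of size at most $1$, and they do not
form an antichain. Thus $\SMN' \le \SMN \le 1 < \AMN' \le \AMN$ for this
class, which gives $\SMN' \to \AMN'$ and $\SMN \to \AMN$.
\end{example}

\begin{example}
We have $\GMN'(P_3) = 3$. Suppose that a greedy matching $M$ for $P_3$ has
$|M(c)| = 3$ for some $c$. Then the seven proper subsets of $M(c)$ are
assigned to the seven other concepts. Take $c'$ with $|M(c')| = 2$ and a
point $x$ with $c'(x) \ne c(x)$. The sample $\{(x,c'(x))\}$ is not a subset
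of $M(c)$, so it is unassigned. This contradicts greediness. Hence
$\GMN(P_3) \le 2$ and $\GMN \to \GMN'$.
\end{example}

\begin{example} \label{ex:padded}
The class $\{\w{000},\w{010},\w{100},\w{110}\}$ has $\VCD = 2$. It has
$\RTD \ge 2$, because no sample of size at most $1$ is consistent with
exactly one of its concepts. On the other hand, $\GMN' = 1$ because
$\Phi_1(3) = 4$. Moreover $\STD \le 1$, by the following subset teaching
sequence:
\begin{center}
\begin{tabular}{l|cccc}
$M_0$ & \w{000} & \w{010} & \w{100} & \w{110} \\
$M_1$ & \w{000} & \w{01*} & \w{10*} & \w{11*} \\
$M_2$ & \w{**0} & \w{01*} & \w{10*} & \w{11*} \\
$M_3$ & \w{**0} & \w{0**} & \w{*0*} & \w{11*} \\
$M_4 = M_5 = \cdots$ & \w{**0} & \w{0**} & \w{*0*} & \w{1**}
\end{tabular}
\end{center}
Indeed, each sample below the first row is contained in the sample above it
and in no other sample of the preceding row, and the last row is an
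antichain. Hence $\GMN' \to \min\{\VCD,\RTD\}$ and
$\STD \to \min\{\VCD,\RTD\}$.
\end{example}

\begin{example} \label{ex:seventeen}
Let $B$ consist of the $16$ words of length $9$ that end in five zeros, and
let $C$ consist of $B$ and the all-ones word. All $18$ samples of size $1$
are $C$-realizable and $|C| = 17$, so $\SMN'(C) \le \AMN'(C) \le 1$. But the
$16$ concepts of $B$ realize only $1+8+5 = 14$ samples of size at most $1$,
so $\AMN(C) \ge \SMN(C) \ge 2$. Hence $\SMN' \to \SMN$ and $\AMN' \to \AMN$.
\end{example}

\noindent
The examples cover all ten relations, and Theorem~\ref{th:hierarchy} is
proved.

\paragraph{Open Problem.}
We do not know whether Theorem~\ref{th:stronger} can be improved to
$\STD \le \GMN'$.

\end{document}
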